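# Generalization Bounds for Implicit Networks Without Contractivity or Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit network computes its output by solving a fixed point equation. The generalization bound of Wu Fung and Berkels for such networks requires a contractive operator and bounded parameters. We remove both requirements for networks built from linear maps and slope-restricted activations. If a network with $p$ parameters, $k$ neurons and $n$ outputs passes the standard semidefinite test for being Lipschitz in its input, its generalization gap is at most its output scale times $\sqrt{(p+k+n)/N}$, up to the square root of a logarithm of the dimensions. The weights may be arbitrarily large, the fixed point need not be unique, and every neuron may learn its own activation. For contractive single-layer networks with parameters of bounded Euclidean norm, the parameter count disappears: the rate is $\sqrt{(k+n)/N}$ up to logarithms, uniformly in the contraction constant. Both bounds are optimal up to logarithms. The proof adapts a rescaling argument from the theory of extended formulations.

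## 1 Introduction

Implicit networks (El Ghaoui et al., 2021), which include deep equilibrium models (Bai et al., 2019) and optimization layers (Amos and Kolter, 2017), replace a stack of layers by an equation. We study networks that map an input $d\in\mathbb R^m$ to

$$h(d)=Px^\star+Ed+b_0\in\mathbb R^n,\qquad x^\star=T(x^\star;d):=\sigma(Wx^\star+Ud+b)\in\mathbb R^k, \tag{1}$$

where $\sigma(z)=(\sigma_1(z_1),\dots,\sigma_k(z_k))$. An operator with several layers takes this form once its layers are stacked into one state.

Wu Fung and Berkels (2024, Theorem 3) treat any operator that is an $L_x$-contraction in $x$ and is Lipschitz in a parameter $\theta\in\mathbb R^p$ with $\|\theta\|\le C_{\rm params}$. For an $L_\ell$-Lipschitz loss and outputs bounded by $C_{\rm out}$, their argument bounds the generalization gap by a confidence term plus

$$8L_\ell C_{\rm out}\sqrt{\frac pN\log\Big(e\Big(1+\frac{4\hat LC_{\rm params}}{C_{\rm out}}\Big)\Big)}. \tag{2}$$

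Here $\hat L$ is a Lipschitz constant of the output in $\theta$, and it contains the factor $1/(1-L_x)$.

The printed theorem has $\sqrt N\,C_{\rm out}$ in the last denominator. That factor comes from their Lemma 4, which applies the Lipschitz constant of one output to a stack of $N$ outputs. Theorem 6(i) below shows that the printed form cannot hold uniformly over $\theta$, so we compare with (2).

The bound (2) charges for every parameter, and $p$ is at least $k^2$ for a dense operator. It also diverges, even relative to $C_{\rm out}$, as $L_x\to1$ or as the weights grow. Wu Fung and Berkels name stability mechanisms other than contraction as an open direction.

### 1.1 Our Contribution

Let $D=k+m+n$. We measure the output scale by $C_\star=C_{\rm out}+GC_d$, where $G$ is a certified Lipschitz constant of $d\mapsto h(d)$ and $C_d$ bounds the inputs. For the single-layer ReLU class of Wu Fung and Berkels, $C_\star\le3C_{\rm out}$ (Section 5.1).

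1. **No contraction and no bound on the weights.** Theorem 4 bounds the gap by $O\big(L_\ell C_\star\sqrt{(p+k+n)\log D/N}\big)$. It covers the three architectures of Wu Fung and Berkels, all Lipschitz-bounded equilibrium networks, and quadratic programming layers with learned constraints.
2. **Neurons in place of parameters.** If the suitably normalized squared Frobenius norms of the weights are at most $r$, Theorem 5 gives $O\big(L_\ell C_\star\sqrt{(k+n)r\log^3D/N}\big)$. For the single-layer network, this holds under the assumptions of (2) with $r=\lceil C_{\rm params}^2\rceil$. The sample complexity drops from quadratic to nearly linear in $k$, and the factor $\log\frac1{1-L_x}$ is gone.
3. **Optimality.** Theorem 6 matches both bounds up to logarithms. It also shows that the factor $\log\frac1{1-L_x}$ is necessary for unstructured operators, so a restriction such as (1) cannot be avoided.

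**Table 1: Nomenclature**

| | |
|---|---|
| $m,k,n$: input, state and output dimensions | $D=k+m+n$ |
| $p$: number of parameters | $N$: number of samples |
| $C_d,C_{\rm out},C_\ell$: bounds on input, output and loss | $L_\ell$: Lipschitz constant of the loss |
| $G$: certified Lipschitz constant in $d$ | $C_\star=C_{\rm out}+GC_d$ |
| $[\alpha,\beta]$: slopes of the activations | $\nu$: degree of the parameterization |
| $\gamma$: contraction gap or monotonicity constant | $r$: normalized squared Frobenius bound |

## 2 Related Work

**Implicit Networks.** The closest result is (2), whose proof follows the analysis of unrolled networks by Behboodi et al. (2022). Pabbaraju et al. (2021) prove a margin bound for monotone networks that grows with the width, the weight norms and the inverse monotonicity constant. Both works control the change in the output by the change in the weights, a step that our proof avoids. Gao and Gao (2022) study trained over-parameterized implicit networks by kernel methods.

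**Certified Lipschitz Networks.** Our main hypothesis is the LipSDP condition of Fazlyab et al. (2019) with diagonal multipliers. Revay et al. (2020) extended it to equilibrium networks and enforced it through an unconstrained parameterization. Havens et al. (2023) showed that many Lipschitz architectures belong to this class. We know of no earlier bound, nearly linear in $p$, that follows from this certificate alone.

**Networks with Unbounded Weights.** Counting arguments (Goldberg and Jerrum, 1995) need no norm bounds. However, the VC dimension of ReLU networks with $p$ weights and $k$ units can be of order $pk$ (Bartlett et al., 2019), and it is infinite for some smooth monotone activations (Sontag, 1992). Shmalo (2026) treats Lipschitz networks with arbitrary weights when they have two layers and a piecewise linear activation.

**Norm-Based Bounds.** Shamir (2026) proves a width-independent rate $\tilde O(N^{-1/4})$, growing with depth, for scalar feedforward networks. Three devices that we use have counterparts there: projecting on principal directions of the sample, covering rescaled activations, and charging errors to the norm lost by a weight matrix. Theorem 6(iii) shows that no width-independent bound can be uniform in $L_x$.

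**Extended Formulations.** To count polytopes of small extension complexity, Rothvoß (2013) rescales the two factors of a nonnegative factorization until both are bounded, and then rounds. Lemma 1 transfers this idea to the complementary variables of a neuron. Hertrich and Loho (2024) use extension complexity for a different purpose, namely lower bounds on network size.

## 3 Preliminaries

Let $S=\{(d_i,y_i)\}_{i=1}^N$ be drawn independently from a distribution on $\mathcal D\times\mathcal Y$, and let $\mathcal H$ be a family of networks (1). Put

$$\mathcal L(h)=\mathbb E\,\ell(h(d),y),\qquad \hat{\mathcal L}(h)=\frac1N\sum_{i=1}^N\ell(h(d_i),y_i).$$

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The set of stacked outputs and its norm are

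$$\mathcal M=\{(h(d_1),\dots,h(d_N)):h\in\mathcal H\},\qquad \|Y\|_S^2=\frac1N\sum_i\|Y_i\|^2.$$

The covering number $\mathcal N(\mathcal M,\rho)$ is the least number of closed $\|\cdot\|_S$-balls of radius $\rho$, with arbitrary centers, that cover $\mathcal M$. With independent uniform signs $\varepsilon_i$, the empirical Rademacher complexity is $\mathcal R_S(\ell\circ\mathcal H)=\mathbb E_\varepsilon\sup_h\frac1N\sum_i\varepsilon_i\ell(h(d_i),y_i)$.

**Definition 1 (Certified Network).** Fix $\alpha<\beta$ and $G>0$. The network (1) is *$G$-certified* if all difference quotients of every $\sigma_j$ lie in $[\alpha,\beta]$, and there are $\lambda_1,\dots,\lambda_k\ge0$ such that

$$\|P\dot x+E\dot d\|^2+\sum_{j=1}^k\lambda_j(\dot x_j-\alpha\dot z_j)(\beta\dot z_j-\dot x_j)\le G^2\|\dot d\|^2 \tag{3}$$

for all $\dot x\in\mathbb R^k$ and $\dot d\in\mathbb R^m$, where $\dot z=W\dot x+U\dot d$.

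**Remark 1.** Condition (3) is a linear matrix inequality in $\lambda$. We require neither strict inequality nor any bound on $\lambda$.

The upper bounds rely on three classical results.

**Theorem 1 (Dudley's Inequality; Vershynin, 2018, Theorem 8.1.3).** *For bounded $\mathcal F\subset\mathbb R^N$,*

$$\mathbb E_\varepsilon\sup_{f\in\mathcal F}\frac1N\sum_i\varepsilon_if_i\le\frac C{\sqrt N}\int_0^\infty\sqrt{\log\mathcal N(\mathcal F,\rho)}\,d\rho .$$

**Theorem 2 (Shalev-Shwartz and Ben-David, 2014, Theorem 26.5).** *If $|\ell(h(d),y)|\le C_\ell$ throughout, then with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$\mathcal L(h)\le\hat{\mathcal L}(h)+2\mathcal R_S(\ell\circ\mathcal H)+4C_\ell\sqrt{2\log(4/\delta)/N}.$$

**Theorem 3 (Warren, 1968; see Goldberg and Jerrum, 1995).** *A list of $J\ge1$ real polynomials of degree at most $\Delta\geq 1$ in $v$ variables takes at most $(8e\Delta J)^v$ sign patterns in $\{-1,0,1\}^J$.*

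## 4 Generalization of Implicit Networks

We list the assumptions, then the lemmas, and then the bounds. The proofs are in Appendix A.

**Assumption 1 (Data and Loss).** Each $\ell(\cdot,y)$ is $L_\ell$-Lipschitz. For all $h\in\mathcal H$ and $(d,y)\in\mathcal D\times\mathcal Y$, we have $\|d\|\le C_d$, $\|h(d)\|\le C_{\rm out}$ and $|\ell(h(d),y)|\le C_\ell$, with positive constants.

**Assumption 2 (Parameterization).** The entries of $W,U,P,E$ are fixed polynomials of degree at most $\nu\ge1$ in a parameter $\theta\in\mathbb R^p$. The biases $b,b_0$ and the activations $\sigma_j$ may vary freely within $\mathcal H$ and are not counted in $p$.

**Assumption 3 (Certificate).** Every network in $\mathcal H$ is $G$-certified, with common $\alpha,\beta,G$, and has at least one fixed point for each $d\in\mathcal D$.

Assumption 2 allows weight sharing, convolutions and factored matrices. For a fixed point $x$ with preactivation $z=Wx+Ud+b$, define the *complementary variables*

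$$u=x-\alpha z,\qquad v=\beta z-x.$$

Both $u_j$ and $v_j$ are nondecreasing functions of $z_j$. Either may vary over an enormous range, but the certificate bounds the product of the two ranges.

**Lemma 1 (Rescaling).** *A $G$-certified network is $G$-Lipschitz in $d$, and its output does not depend on the choice of fixed point. Let $\|d_1\|,\dots,\|d_N\|\le C_d$, and let $u_i,v_i\in\mathbb R^k$ be the complementary variables of a fixed point for $d_i$. Then there are $a,\tilde a\in[0,\infty)^k$ with $a_j\tilde a_j=\lambda_j$ and*

$$a_j|u_{ij}-u_{1j}|\le2GC_d,\qquad\tilde a_j|v_{ij}-v_{1j}|\le2GC_d\qquad\text{for all }i,j.$$

After this rescaling, a network is described by $k$ bounded monotone curves and one linear subspace. We discretize the two kinds of object separately. A *chain* is a finite subset of $[-1,1]^2$ that contains the origin and is totally ordered coordinatewise. Put $\omega(u,v)=(|u|+1/k)(|v|+1/k)$.

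**Lemma 2 (Monotone Curves).** *Let $1/\tau$ be a positive integer. The chains can be divided into at most $\exp\big(4\tau^{-1}\log(1+k)\log(1+1/\tau)\big)$ classes with the following property. If $(u,v)$ and $(u',v')$ belong to two chains of the same class, then*

$$(u-u')(v-v')\ge-6\tau^2\big(\omega(u,v)+\omega(u',v')\big).$$

**Lemma 3 (Subspaces).** *Let $\Xi(w)$ be a matrix with at most $2D$ rows and columns whose entries are polynomials of degree at most $\nu+1$ in $w\in\mathbb R^{p'}$. Let $\Pi(w)$ be the orthogonal projector onto its range. For $0<\eta\le1$, the space $\mathbb R^{p'}$ can be divided into at most $(C\nu D^4/\eta)^{p'+1}$ classes, within each of which $\|\Pi(w)-\Pi(w')\|\le\eta$.*

**Lemma 4 (Bound on Covering Number).** *Let Assumptions 2 and 3 hold. Suppose $\|d_i\|\le C_d$ for all $i$ and $\|h(d_1)\|\le C_{\rm out}$ for all $h\in\mathcal H$. Then for $0<\epsilon\le1$,*

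$$\log\mathcal N(\mathcal M,\epsilon C_\star)\le C(p+k+n)\log\frac{\nu D}\epsilon+C\,\frac{k\log D}\epsilon\log\frac e\epsilon .$$

This yields the main result.

**Theorem 4 (Generalization Bound).** *Under Assumptions 1–3, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$\mathcal L(h)\le\hat{\mathcal L}(h)+CL_\ell C_\star\sqrt{\frac{(p+k+n)\log(\nu D)}N}+4C_\ell\sqrt{\frac{2\log(4/\delta)}N}.$$

When Euclidean bounds on the weights are available, they can be used to remove $p$.

**Assumption 4 (Frobenius Bounds).** Let $r\ge1$ be an integer. We have $E=0$, $\|U\|\le C_U$ and $\|P\|\le C_P$. Either $U$ is the same for all of $\mathcal H$, or $\|U\|_F^2\le rC_U^2$ throughout. Likewise, either $P$ is fixed, or $\|P\|_F^2\le rC_P^2$ throughout. Moreover, the family is of one of the following two types.

- **(a) Contractive.** The $\sigma_j$ are 1-Lipschitz, $\|W\|\le L_x=1-\gamma<1$, and $\|W\|_F^2\le r$.
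- **(b) Monotone.** The $\sigma_j$ have slopes in $[0,1]$, and the operator is
$$T(x;d)=\sigma\big(x-t((K_0+K)x-Ud-b)\big)$$
with any step size $t>0$. The matrix $K_0$ is fixed and satisfies $\langle K_0x,x\rangle\ge\gamma\|x\|^2$ for some $\gamma>0$. The matrix $K$ satisfies $\langle Kx,x\rangle\ge0$ and $\|K\|_F^2\le r\gamma^2$.

**Lemma 5 (Certificates).** *A network as in Assumption 4 has a unique fixed point, which is a $(1/\gamma)$-Lipschitz function of $Ud+b$. The network is $G$-certified with $G=C_PC_U/\gamma$. These statements do not need the Frobenius bounds.*

**Lemma 6 (Rank Reduction).** *Consider a network as in Assumption 4, and let $0<\epsilon\le1/2$. One can replace $W$ in case (a), or $K$ in case (b), by a matrix of rank at most $r/\epsilon^2$ and adjust $b$, so that Assumption 4 still holds and the fixed point for each $d$ moves by at most $2\epsilon\|U(d-d_1)\|/\gamma$.*

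In case (a), the usual perturbation estimate would give an error of order $\epsilon/\gamma^2$. Saving one factor of $\gamma$ makes the required rank independent of $L_x$.

**Theorem 5 (Generalization Bound with Frobenius Constraints).** *Under Assumptions 1 and 4, with $G=C_PC_U/\gamma$ and with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$\mathcal L(h)\le\hat{\mathcal L}(h)+CL_\ell C_\star\sqrt{\frac{(k+n)\,r\log^3D}N}+4C_\ell\sqrt{\frac{2\log(4/\delta)}N}.$$

Neither bound contains $\log N$. The contraction constant enters only through the scale $C_\star$, just as it enters the prefactor $C_{\rm out}$ of (2). For a saturating activation such as $\tanh$, the term $GC_d$ can be much larger than $C_{\rm out}$, and (2) may then be smaller where it applies. We have not optimized the absolute constants.

## 5 Example Architectures

### 5.1 Single-Layer Contractive Implicit Network

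Take all networks (1) with $E=0$, $b_0=0$, a 1-Lipschitz activation, $\|W\|\le L_x$, and $(W,U,b)$ of Euclidean norm at most $C_\Psi$. The last layer is either the identity, in which case $C_P=1$, or any matrix with $\|P\|_F\le C_P$. This is the first example of Wu Fung and Berkels. Assumption 4(a) holds with $C_U=C_\Psi$ and $r=\lceil C_\Psi^2\rceil$.

Suppose that $\sigma$ is the ReLU or leaky ReLU, $C_\Psi\ge\sqrt2$, and some $d\in\mathcal D$ has norm $C_d$. Choose $W=L_xe_1e_1^\top$, $U=C_\Psi e_1d^\top/(\sqrt2C_d)$, $b=0$, and $P$ with $\|Pe_1\|=C_P$. Then $\|h(d)\|=GC_d/\sqrt2$, so $C_\star\le3C_{\rm out}$. The complexity term of Theorem 5 is therefore at most

$$CL_\ell C_{\rm out}C_\Psi\sqrt{\frac{(k+n)\log^3D}N}\qquad\text{for every }L_x<1,$$

whereas (2) has $p\ge k(k+m)$.

Nothing is lost when $C_\Psi$ is large. For $P=I$, the constants of Wu Fung and Berkels give $\hat LC_{\rm params}/C_{\rm out}\ge C_\Psi/(1-L_x)$. If $r\le\sqrt D$, then $kr\log^3D\le Cp$. Otherwise $\log D\le2\log r$. Hence the better of Theorems 4 and 5 never exceeds (2) on this class by more than an absolute factor.

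### 5.2 Monotone Equilibrium Network

The networks of Winston and Kolter (2020) have the form in Assumption 4(b), with $K_0=\gamma I$ and $K=A^\top A+B^\top-B$. By Lemma 5, Theorem 4 applies simultaneously to all $A$, all $B$ and all step sizes, including those for which the iteration diverges. Theorem 5 applies when $\|K\|_F^2\le r\gamma^2$.

More generally, Condition 2 of Revay et al. (2020) implies (3) by a Schur complement, and it guarantees a fixed point. Theorem 4 thus covers all Lipschitz-bounded equilibrium networks.

### 5.3 Gradient-Descent Based Network

Consider $T(x;d)=x-t(A^\top(Ax-d)+R^\top Rx)$, with $A$ given and $R$ learned. Contractivity on a ball of parameters containing $R=0$ forces $\gamma=\lambda_{\min}(A^\top A)>0$. This is case (b) with $\sigma$ and $P$ the identity, $K_0=A^\top A$, $K=R^\top R$ and $U=A^\top$. Theorem 4 needs no bound on $R$, and Theorem 5 applies when $\|R^\top R\|_F^2\le r\gamma^2$.

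### 5.4 Quadratic Programming Layer

Let $h(d)$ minimize $\frac12w^\top Hw-w^\top Ud$ subject to $k$ feasible constraints $Fw\le f$. All of $H,U,F,f$ are learned, with $H\succeq\gamma I$ and $\|U\|\le C_U$. In terms of the multiplier $x$, the optimality conditions are

$$h=H^{-1}(Ud-F^\top x),\qquad x=\mathrm{ReLU}(x+Fh-f).$$

This has the form (1), with degree 3 in $(H^{-1},U,F)$. For $k>n$ the operator need not be a contraction, and its fixed points need not be unique. Nevertheless, with $\dot h=H^{-1}(U\dot d-F^\top\dot x)$, $[\alpha,\beta]=[0,1]$ and $\lambda_j=2/\gamma$, the left side of (3) equals

$$\|\dot h\|^2+\tfrac2\gamma\langle U\dot d-H\dot h,\dot h\rangle\le\tfrac2\gamma\|U\dot d\|\|\dot h\|-\|\dot h\|^2\le C_U^2\|\dot d\|^2/\gamma^2 .$$

So Theorem 4 holds with $G=C_U/\gamma$, however degenerate the constraints are.

## 6 Lower Bounds

Write $\mathrm{gap}=\sup_{h\in\mathcal H}(\mathcal L(h)-\hat{\mathcal L}(h))$.

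**Theorem 6 (Lower Bounds).** *In each of the following cases there are a family $\mathcal H$, a distribution and a loss, with $C_d=L_\ell=1$, for which the stated inequality holds with probability at least $1/16$.*

**(i) Unstructured operators.** *Let $q\ge1$ be an integer and $N\ge q$. The family satisfies Assumptions 1–4 of Wu Fung and Berkels with $p=C_{\rm params}=C_{\rm out}=C_\ell=1$ and $L_x=1-4^{-q}$, its operator is 2-Lipschitz in the parameter, and*
$$\mathrm{gap}\ge\tfrac18\sqrt{q/N}.$$

**(ii) Vector outputs.** *Let $1\le r\le k$, $0<L_x<1$ and $N\ge kr$. The family consists of ReLU networks satisfying Assumption 4(a), with $n=k$, $m=r$, $P=I$ and $C_\ell\le C_\star$, and*
$$\mathrm{gap}\ge c\,C_\star\sqrt{kr/N}.$$

**(iii) Scalar outputs.** *For $0<\eta<1$ there are $c_\eta,C_\eta>0$ with the following property. Let $C_\eta\log(2k)\le r\le k$, $0<1-L_x\le1/(8k)$ and $N\ge kr$. The family consists of ReLU networks satisfying Assumption 4(a), with $n=1$ and $m\le r$. The loss is $\ell(h,y)=yh$ with $y=\pm1$, and*
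$$\mathrm{gap}\ge c_\eta C_\star\sqrt{kr^{1-\eta}/N}.$$

Part (i) shows that the factor $\sqrt{\log(1/(1-L_x))}$ in (2) is necessary for general operators. It also refutes the printed form of (2). With $\delta=1/32$, that form is at most $C/\sqrt N$ for all large $N$, with $C$ independent of $q$.

By part (ii), Theorem 5 is sharp up to $\log^{3/2}k$ for every $r\le k$ and every $L_x$. Taking $r=k$ shows that Theorem 4 is sharp up to $\sqrt{\log k}$. By part (iii), no exponent of $k$, $r$ or $p$ can be lowered, even for one output and a linear loss.

## 7 Conclusion

A Lipschitz certificate in the input suffices for an implicit network to generalize from a number of samples nearly linear in its size. Contraction, bounded weights and a fixed activation are not needed. Under the Euclidean constraints of earlier work, the single-layer network needs a number of samples nearly linear in its neurons and outputs, uniformly in the contraction constant. It remains open whether the logarithms in Theorems 4 and 5 can be removed, and whether the method extends to activations that couple coordinates, such as attention.

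## References

- Amos, B. and Kolter, J. Z. (2017). OptNet: Differentiable optimization as a layer in neural networks. *ICML*.
- Bai, S., Kolter, J. Z. and Koltun, V. (2019). Deep equilibrium models. *NeurIPS*.
- Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- Bauschke, H. and Combettes, P. (2011). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer.
- Behboodi, A., Rauhut, H. and Schnoor, E. (2022). Compressive sensing and neural networks from a statistical learning perspective. In *Compressed Sensing in Information Processing*.
- El Ghaoui, L., Gu, F., Travacca, B., Askari, A. and Tsai, A. (2021). Implicit deep learning. *SIAM J. Math. Data Sci.* 3.
- Elias, P. (1954). Error-free coding. *IRE Trans. Inform. Theory* 4.
- Fazlyab, M., Robey, A., Hassani, H., Morari, M. and Pappas, G. (2019). Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*.
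- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.
- Gao, T. and Gao, H. (2022). On the optimization and generalization of overparameterized implicit neural networks. Preprint.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- Havens, A., Araujo, A., Garg, S., Khorrami, F. and Hu, B. (2023). Exploiting connections between Lipschitz structures for certifiably robust deep equilibrium models. *NeurIPS*.
- Hertrich, C. and Loho, G. (2024). Neural networks and (virtual) extended formulations. arXiv:2411.03006.
- Magen, R. and Shamir, O. (2023). Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475.
- Pabbaraju, C., Winston, E. and Kolter, J. Z. (2021). Estimating Lipschitz constants of monotone deep equilibrium models. *ICLR*.
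- Revay, M., Wang, R. and Manchester, I. (2020). Lipschitz-bounded equilibrium networks. arXiv:2010.01732.
- Rothvoß, T. (2013). Some 0/1 polytopes need exponential size extended formulations. *Math. Program.* 142.
- Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.
- Shamir, O. (2026). A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890.
- Shmalo, Y. (2026). A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.
- Sontag, E. (1992). Feedforward nets for interpolation and classification. *J. Comput. Syst. Sci.* 45.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133.
- Winston, E. and Kolter, J. Z. (2020). Monotone operator equilibrium networks. *NeurIPS*.
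- Wu Fung, S. and Berkels, B. (2024). A generalization bound for a family of implicit networks. arXiv:2410.07427.

## A Proofs

### A.1 Proof of Lemma 1

Take any fixed points for two inputs $d,d'$, with outputs $h,h'$. Applying (3) to their difference gives

$$\|h-h'\|^2+\sum_j\lambda_j(u_j-u_j')(v_j-v_j')\le G^2\|d-d'\|^2. \tag{4}$$

Every term on the left is nonnegative, because $u_j$ and $v_j$ are nondecreasing in $z_j$. This proves the Lipschitz bound. Taking $d=d'$ shows that the output is unique.

Fix $j$, and let $X$ and $Y$ be the ranges (maximum minus minimum) of $u_{ij}$ and $v_{ij}$ over $i$. The two samples with the largest and smallest $z_j$ attain both ranges at once. Hence (4) gives $\lambda_jXY\le R^2$, where $R=2GC_d$.

If $X>0$, take $a_j=R/X$ and $\tilde a_j=\lambda_jX/R$. If $X=0$, take $\tilde a_j=R/(1+Y)$ and $a_j=\lambda_j/\tilde a_j$. ∎

### A.2 Proof of Lemma 2

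Every point of a chain lies in $[0,1]^2$ or in $[-1,0]^2$. For two points in different squares, the product in question is nonnegative. It therefore suffices to classify the part of a chain in $[0,1]^2$ and to square the number of classes.

**Step 1: the classes.** Put $J=\log(1+k)$ and change coordinates to $\xi=\log(1+ku)$ and $\zeta=\log(1+kv)$, both in $[0,J]$. Join consecutive points by segments, and continue from the last point in the direction $(1,1)$. Parameterize this path by $t=\xi+\zeta\ge0$. Both $\xi(t)$ and $\zeta(t)=t-\xi(t)$ are nondecreasing, and hence 1-Lipschitz.

Record $\lfloor\xi(g)/\tau^2\rfloor$ at the grid points $g\in\tau\mathbb Z\cap[0,2J]$. The first entry is $0$, and successive differences lie in $\{0,\dots,1/\tau\}$. So there are at most $(1+1/\tau)^{2J/\tau}$ records. Two paths with the same record satisfy

$$|\xi(g)-\xi'(g)|=|\zeta(g)-\zeta'(g)|\le\tau^2\quad\text{at every grid point.} \tag{5}$$

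**Step 2: the inequality.** Let $(u,v)$ and $(u',v')$ have parameters $t,t'\le2J$ on their respective paths, and suppose $(u-u')(v-v')<0$. By the symmetry of (5), we may assume that $t\ge t'$ and that

$$A=\xi(t)-\xi'(t')>0,\qquad B=\zeta'(t')-\zeta(t)>0.$$

Then $A-B=t-t'\ge0$, and

$$(u-u')(v'-v)=\omega(u,v)\,(1-e^{-A})(e^B-1).$$

Let $g$ be the largest grid point not exceeding $t$.

- If $g\ge t'$, then $B\le\zeta'(g)-\zeta(g)\le\tau^2$. So $(1-e^{-A})(e^B-1)\le2\tau^2$.
- If $g<t'$, then $B\le A\le\xi(g)+\tau-\xi'(g)\le2\tau$. So $(1-e^{-A})(e^B-1)\le4\sinh^2\tau\le6\tau^2$. ∎

### A.3 Proof of Lemma 3

The matrix $Q(w,t)=t^2\Xi(I+t^2\Xi^\top\Xi)^{-1}\Xi^\top$ has norm at most one and tends to $\Pi(w)$ as $t\to\infty$. For each $w$, choose $t(w)$ with $\|Q(w,t(w))-\Pi(w)\|\le\eta/4$.

By Cramer's rule, $Q_{ij}=f_{ij}/f$, where $f=\det(I+t^2\Xi^\top\Xi)\ge1$. Both $f$ and $f_{ij}$ are polynomials in $(w,t)$ of degree at most $C\nu D$. Take a grid in $[-1,1]$ that contains the endpoints, has mesh at most $\eta/(4D)$, and has at most $CD/\eta$ points. Classify $w$ by the signs at $(w,t(w))$ of all polynomials $f_{ij}-gf$, with $g$ in the grid. There are at most $CD^3/\eta$ such polynomials, so Theorem 3 gives the stated count.

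Within a class, corresponding entries of $Q$ differ by at most $\eta/(4D)$. The matrices $Q$ thus differ by at most $\eta/2$ in norm, and the projectors by at most $\eta$. ∎

### A.4 Proof of Lemma 4

We attach bounded states to each network, sort the networks into classes, and compare two networks of one class.

**Step 1: states.** For a network in $\mathcal H$, take $a,\tilde a$ from Lemma 1. Define the linear map

$$\Xi(\theta,a,\tilde a):(\dot x,\dot d)\mapsto\big(G\dot d,\ P\dot x+E\dot d,\ a\odot(\dot x-\alpha\dot z),\ \tilde a\odot(\beta\dot z-\dot x)\big),$$

where $\dot z=W\dot x+U\dot d$. Let $V$ be its range and $\Pi$ the orthogonal projector onto $V$. Since $a_j\tilde a_j=\lambda_j$, condition (3) says that the quadratic form

$$\mathfrak q(s)=-\|s^{(1)}\|^2+\|s^{(2)}\|^2+\langle s^{(3)},s^{(4)}\rangle$$

is nonpositive on $V$. This form is the same for all networks, and its symmetric matrix has norm one.

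The vectors

$$s_i=\frac1{2GC_d}\big(G(d_i-d_1),\ h(d_i)-h(d_1),\ a\odot(u_i-u_1),\ \tilde a\odot(v_i-v_1)\big)$$

belong to $V$. Lemma 1 gives $\|s_i\|^2\le2+2k$, and shows that $\Gamma_j=\{(s^{(3)}_{ij},s^{(4)}_{ij}):i\le N\}$ is a chain for each $j$. By (4), $\sum_j|s^{(3)}_{ij}s^{(4)}_{ij}|\le1$. Consequently,

$$\sum_j\omega\big(s^{(3)}_{ij},s^{(4)}_{ij}\big)\le1+2+\frac1k\le4. \tag{6}$$

**Step 2: classes.** Put $\tau=1/\lceil16/\epsilon\rceil$ and $\eta=2\tau^2/(k+1)$. Classify each network by three pieces of data:

- the classes of $\Gamma_1,\dots,\Gamma_k$ in Lemma 2;
- the class of $(\theta,a,\tilde a)\in\mathbb R^{p+2k}$ in Lemma 3;
- the cell containing $h(d_1)$, in a partition of the ball of radius $C_{\rm out}$ into at most $(1+4/\epsilon)^n$ cells of diameter at most $\epsilon C_{\rm out}$.

The logarithm of the number of classes is at most the bound claimed in the lemma.

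**Step 3: comparison.** Let $h,h'$ lie in one class, fix $i$, and put $e=s_i-s_i'$. Since $\Pi s_i=s_i$ and $\Pi's_i'=s_i'$,

$$\|e-\Pi e\|=\|(\Pi'-\Pi)s_i'\|\le\eta\sqrt{2k+2},\qquad\|e+\Pi e\|\le4\sqrt{2k+2}.$$

As $\mathfrak q(\Pi e)\le0$, it follows that

$$\mathfrak q(e)\le\mathfrak q(\Pi e)+\|e-\Pi e\|\,\|e+\Pi e\|\le8\eta(k+1)=16\tau^2.$$

Both networks receive the same input, so $e^{(1)}=0$. Lemma 2 and (6) give $\langle e^{(3)},e^{(4)}\rangle\ge-48\tau^2$. Therefore $\|e^{(2)}\|^2\le64\tau^2$, and

$$\|h(d_i)-h'(d_i)\|\le\epsilon C_{\rm out}+16\tau GC_d\le\epsilon C_\star .$$

One network from each class now provides the cover. ∎

### A.5 Proof of Theorem 4

The family $\mathcal H$ is bounded and uniformly Lipschitz on a bounded set. It is therefore separable in the uniform norm, and the suprema involved are measurable.

The map $Y\mapsto(\ell(Y_i,y_i))_{i\le N}$ is $L_\ell$-Lipschitz for $\|\cdot\|_S$, and $\mathcal N(\mathcal M,C_\star)=1$. Theorem 1 gives

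$$\mathcal R_S(\ell\circ\mathcal H)\le\frac{CL_\ell C_\star}{\sqrt N}\int_0^1\sqrt{\log\mathcal N(\mathcal M,\epsilon C_\star)}\,d\epsilon. \tag{7}$$

Both $\sqrt{\log(1/\epsilon)}$ and $\sqrt{\epsilon^{-1}\log(e/\epsilon)}$ are integrable on $(0,1)$. By Lemma 4, the integral is at most $C\sqrt{(p+k+n)\log(\nu D)}$. Theorem 2 completes the proof. ∎

### A.6 Proof of Lemma 5

**Case (a).** Banach's theorem gives a unique fixed point. By convexity,

$$\|\dot z\|^2\le(L_x\|\dot x\|+C_U\|\dot d\|)^2\le L_x\|\dot x\|^2+C_U^2\|\dot d\|^2/\gamma.$$

With $[\alpha,\beta]=[-1,1]$ and $\lambda_j=C_P^2/\gamma$, the left side of (3) is at most

$$C_P^2\|\dot x\|^2+\frac{C_P^2}\gamma\big(\|\dot z\|^2-\|\dot x\|^2\big)\le G^2\|\dot d\|^2.$$

**Case (b).** The map $\sigma$ is firmly nonexpansive, so it is the resolvent of a maximal monotone operator $\mathcal B$. The fixed point equation reads $0\in\mathcal B(x)+t((K_0+K)x-Ud-b)$. This operator is maximal and strongly monotone, so it has exactly one zero (Bauschke and Combettes, 2011).

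With $[\alpha,\beta]=[0,1]$ and $\lambda_j=2C_P^2/(t\gamma)$, the left side of (3) is at most

$$C_P^2\Big(\|\dot x\|^2+\tfrac2\gamma\langle\dot x,U\dot d-(K_0+K)\dot x\rangle\Big)\le C_P^2\Big(\tfrac2\gamma C_U\|\dot x\|\|\dot d\|-\|\dot x\|^2\Big)\le G^2\|\dot d\|^2.$$

In both cases, the Lipschitz claim is Lemma 1 applied with $P=U=I$. ∎

### A.7 Proof of Lemma 6

Let $x$ and $x_1$ be the original fixed points for $d$ and $d_1$. Put $\bar x=x-x_1$ and $g=\|U(d-d_1)\|$. Lemma 5 gives $\|\bar x\|\le g/\gamma$. Let $x'$ be the new fixed point for $d$, and put $e=x-x'$.

**Case (a).** Split the singular value decomposition as $W=W_1+W_2$, where $W_1$ holds the singular values above $\epsilon$. Then $\operatorname{rank}W_1\le r/\epsilon^2$. Replace $(W,b)$ by $(W_1,b+W_2x_1)$.

Since $\sigma$ is 1-Lipschitz, $0\le\|\bar x\|-\|W\bar x\|\le g$. Hence

$$\|\bar x\|^2-\|W\bar x\|^2\le2g^2/\gamma.$$

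Expanding in right singular vectors shows that the left side is at least $(1-\epsilon^2)\epsilon^{-2}\|W_2\bar x\|^2$. Thus $\|W_2\bar x\|^2\le\frac83\epsilon^2g^2/\gamma$.

The ranges of $W_1$ and $W_2$ are orthogonal, so

$$\|e\|^2\le\|W_1e+W_2\bar x\|^2\le L_x^2\|e\|^2+\|W_2\bar x\|^2.$$

As $1-L_x^2\ge\gamma$, we obtain $\|e\|\le2\epsilon g/\gamma$.

**Case (b).** Delete the singular values of size at most $\epsilon\gamma$ from the symmetric part of $K$ and from its skew part. These parts remain positive semidefinite and skew, respectively. Call their sum $K_1$, and put $K_2=K-K_1$. The squared Frobenius norms of the two parts of $K$ add up to $\|K\|_F^2$, so $\operatorname{rank}K_1\le r/\epsilon^2$ and $\|K_1\|_F\le\|K\|_F$. Also $\|K_2\|\le2\epsilon\gamma$.

Replace $(K,b)$ by $(K_1,b-K_2x_1)$. Because the slopes lie in $[0,1]$,

$$\langle e,(K_0+K_1)e+K_2\bar x\rangle\le0.$$

Therefore $\|e\|\le2\epsilon\|\bar x\|\le2\epsilon g/\gamma$. ∎

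### A.8 Proof of Theorem 5

**Step 1: approximation.** Fix the sample, let $0<\epsilon\le1/2$, and put $\rho=\lceil r/\epsilon^2\rceil$. We modify each network three times. Each time we adjust $b$ or $b_0$ so that the fixed point and the output for $d_1$ stay the same.

First, apply Lemma 6. The outputs move by at most $4\epsilon GC_d$.

Second, suppose $U$ is not fixed. The matrix $\Sigma=\frac1N\sum_i(d_i-d_1)(d_i-d_1)^\top$ has trace at most $4C_d^2$. Let $\Pi_S$ project onto its leading $\min(\rho,m)$ eigenvectors, and replace $U$ by $U\Pi_S$. We have

$$\frac1N\sum_i\|U(I-\Pi_S)(d_i-d_1)\|^2\le\|U\|_F^2\,\frac{4C_d^2}\rho\le4\epsilon^2C_U^2C_d^2.$$

By Lemma 5, the outputs move by at most $2\epsilon GC_d$ in $\|\cdot\|_S$.

Third, if $P$ is not fixed, delete its singular values of size at most $\epsilon C_P$. Each fixed point is within $2C_UC_d/\gamma$ of the one for $d_1$, so the outputs move by at most $2\epsilon GC_d$.

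**Step 2: covering.** By Lemma 5, the modified networks are $G$-certified. Write each low-rank matrix as a product of two thin factors. Since $\Pi_S$ does not depend on the network, $U\Pi_S$ needs at most $k\rho$ parameters. In case (b), count $t$ as one more parameter. The modified family then satisfies Assumption 2 with $\nu=3$ and at most $C(k+n)\rho$ parameters.

Lemma 4 and the inequality $\log(e/\epsilon)\le1/\epsilon$ now give

$$\log\mathcal N(\mathcal M,9\epsilon C_\star)\le C\,\frac{(k+n)r}{\epsilon^2}\log\frac D\epsilon. \tag{8}$$

**Step 3: integration.** Apply (8) with $\epsilon/9$ in place of $\epsilon$. It shows that the part of the integral in (7) over $[D^{-2},1]$ is at most $C\sqrt{(k+n)r\log^3D}$.

For $\epsilon\le D^{-2}$, apply Lemma 4 to the original family, with $p\le D^2$ and $\nu\le2$. Since $D\le\epsilon^{-1/2}$, this gives

$$\log\mathcal N(\mathcal M,\epsilon C_\star)\le C\epsilon^{-3/2}\log^2(e/\epsilon).$$

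The square root of the right side has integral at most $C$ over $(0,1)$. Theorem 2 completes the proof. ∎

### A.9 Proof of Theorem 6

We use the Gilbert–Varshamov bound in the following form. There is $c_0>0$ such that, for every length $q$, some binary linear code has dimension at least $c_0q$ and distance at least $q/4$. We write codewords with entries $\pm1$, so distinct normalized codewords have inner product at most $1/2$. All three parts rest on the following standard estimate.

**Lemma 7.** *Suppose there are $2M$ data pairs $(d_l,y_l^\pm)$ with this property: for each $\varsigma\in\{\pm1\}^M$, some $h\in\mathcal H$ has $\ell(h(d_l),y_l^\pm)=\pm\epsilon\varsigma_l$ for all $l$. Under the uniform distribution on these pairs, and for $N\ge M$, we have $\mathrm{gap}\ge\frac\epsilon4\sqrt{M/N}$ with probability at least $1/16$.*

*Proof.* Let $S_l$ be the number of occurrences of $(d_l,y_l^+)$ in the sample minus that of $(d_l,y_l^-)$. The networks in the hypothesis have $\mathcal L=0$, so $\mathrm{gap}\ge Z:=\frac\epsilon N\sum_l|S_l|$.

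With $\mu=N/M\ge1$, we have $\mathbb ES_l^2=\mu$ and $\mathbb ES_l^4\le\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives $\mathbb E|S_l|\ge\sqrt\mu/2$. Thus $\mathbb EZ\ge\frac\epsilon2\sqrt{M/N}$, while $\mathbb EZ^2\le\epsilon^2M/N$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge\mathbb EZ/2)\ge1/16$. ∎

**Part (i).** Let $\mathcal D=\{e_1,\dots,e_q\}$ and $\psi\in[-1,1]$, and define

$$T_\psi(x;e_l)=L_xx+4^{-q}\sin(2\pi4^{l-1}\psi),\qquad x\in\mathbb R.$$

This operator is $(\pi/2)$-Lipschitz in $\psi$. Its fixed point, which is the output, equals $\sin(2\pi4^{l-1}\psi)$.

Take $\psi\in(0,1)$ with all base-4 digits in $\{1,2\}$. The fractional part of $4^{l-1}\psi$ lies in $[1/3,5/12]$ if the $l$-th digit is 1, and in $[7/12,2/3]$ if it is 2. The output is accordingly at least $1/2$ or at most $-1/2$.

Let $[\cdot]_a$ denote clipping to $[-a,a]$. The loss $\ell(h,y)=[y]_1[h]_{1/2}$ is 1-Lipschitz in $h$ and jointly 2-Lipschitz. Apply Lemma 7 with $y_l^\pm=\pm1$, $M=q$ and $\epsilon=1/2$.

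**Part (ii).** As in Feldman (2016) and Magen and Shamir (2023), the loss will read many bits from one output vector. Let $\mathrm{Enc}:\{\pm1\}^q\to\{\pm1\}^k$ be a code of distance at least $k/4$, with $c_0k\le q\le k$. For $\varsigma\in\{\pm1\}^{q\times r}$ with columns $\varsigma_a$, let $Z(\varsigma)$ be the $k\times r$ matrix with columns $\xi_a\odot\mathrm{Enc}(\varsigma_a)$. Here the $\xi_a$ are independent uniform sign vectors.

Each $Z(\varsigma)$ is a uniform sign matrix. So for an absolute constant $C_0\ge1$, we have $\|Z(\varsigma)\|\le C_0\sqrt k$ with probability at least $3/4$ (Vershynin, 2018, Theorem 4.4.5). Fix the $\xi_a$ so that this bound holds for at least three quarters of all $\varsigma$, and call those $\varsigma$ good. By the Sauer–Shelah lemma, the good $\varsigma$ take all sign patterns on some set $I$ of at least $qr/2$ entries.

For good $\varsigma$, put

$$U=\frac{Z(\varsigma)}{C_0\sqrt k},\qquad b=\frac{\mathbf 1}{C_0\sqrt k},\qquad W=L_x\Pi,$$

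where $\Pi$ projects onto the span of the $r$ nonnegative vectors $Ue_a+b$. Assumption 4(a) holds with $C_U=C_P=1$. On $\mathcal D=\{e_1,\dots,e_r\}$ the outputs are $h(e_a)=(Ue_a+b)/\gamma$, so $C_\star\le3/\gamma$.

The output $h(e_a)$ depends only on $\varsigma_a$, and distinct values of $\varsigma_a$ give outputs at distance at least $1/(C_0\gamma)$. With $\epsilon=1/(2C_0\gamma)$, the map $h(e_a)\mapsto\epsilon\varsigma_{ja}$ is therefore 1-Lipschitz. Extend it to a 1-Lipschitz function $\phi_{ja}:\mathbb R^k\to[-\epsilon,\epsilon]$. For each $(j,a)\in I$, pair the input $e_a$ with two labels whose losses are $\pm\phi_{ja}$. Lemma 7 applies with $M=|I|$, and $c_0kr/2\le M\le kr$.

**Part (iii).** We construct a lookup table, use copies of it to read one symbol of a product code, and embed the result in a contractive layer.

**Step 1: modules.** Put $\kappa^2=1-1/(4k)$. A *module* with input $w$, neurons $x$ and output $y$ is a system

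$$(z,y)=Q(x,w)+\text{const},\qquad x=\mathrm{ReLU}(z),$$

where $Q$ is linear and satisfies $\|Q(\dot x,\dot w)\|^2\le\kappa^2\|\dot x\|^2+\|\dot w\|^2$. By Banach's theorem, it defines a function $y=f(w)$. Its *rank* is the rank of $Q$.

A linear map of norm at most one is a module without neurons. Adding the defining inequalities shows that parallel and serial compositions of modules are modules. Under composition, neuron counts add and ranks are subadditive. Multiplying the constant term by $s>0$ turns $f$ into $sf(\cdot/s)$.

**Step 2: lookup tables.** Let $w_1,\dots,w_J$, with $J\le k$, be unit vectors whose pairwise inner products are at most $3/4$. Let $y_1,\dots,y_J$ be any unit vectors. We construct a module with $J$ neurons and rank at most $\dim w+\dim y$ that maps $w_i$ to $y_i/40$.

Let $V$ have rows $v_i=(w_i,-y_i)$, put $\vartheta=17/40$, and define

$$g=(I+V^\top V)^{-1}\big((w/2,0)+V^\top(\vartheta\mathbf 1-x)\big),\qquad z=\vartheta\mathbf 1-Vg.$$

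The output $y$ is the second block of $g$. The linear part factors through $g$, which gives the rank bound. It also satisfies $\|Q(\dot x,\dot w)\|^2\le\Lambda^2:=\|\dot g\|^2+\|V\dot g\|^2$, and

$$\Lambda^2\le\tfrac12\|\dot g\|\|\dot w\|+\|V\dot g\|\|\dot x\|\le\big(\tfrac14\|\dot g\|^2+\kappa^{-2}\|V\dot g\|^2\big)^{1/2}\big(\|\dot w\|^2+\kappa^2\|\dot x\|^2\big)^{1/2}.$$

The first factor is at most $\Lambda$, because $(\kappa^{-2}-1)\|V\|^2\le2k/(4k-1)\le3/4$. So the system is a module.

For $w=w_i$, take $g=(w_i/2,0)-v_i/40$. Then $\langle v_i,g\rangle=18/40$, while $\langle v_j,g\rangle\le3/8+2/40=\vartheta$ for $j\ne i$. Hence $x=\mathrm{ReLU}(z)=z+e_i/40$, and substitution confirms the equation for $g$. The output is $y_i/40$.

**Step 3: reading a product code.** Fix $q\ge2$ with $q^\eta\ge1600/c_0$, and take a Gilbert–Varshamov code of length $q$. It has a set $I$ of at least $c_0q$ coordinates on which codewords take all values. For $t\ge1$, its $t$-fold product (Elias, 1954) consists of the arrays in $\{\pm1\}^{[q]^t}$ all of whose axis-parallel lines are codewords. The entries of such an array on $I^t$ can be prescribed freely.

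Let $J=\lfloor k/2\rfloor$, and let $w_1,\dots,w_J$ be distinct normalized words of a Gilbert–Varshamov code of length $O(\log k)$. With $s=(t+1)^{-1/2}$, the inputs are the unit vectors

$$d_{a,j}=s\,(w_a,e_{j_1},\dots,e_{j_t}),\qquad a\le J,\quad j\in I^t.$$

Given product codewords $A_1,\dots,A_J$, we build a module in stages $0,\dots,t$. After stage $l$, its main signal is

$$s_l\,q^{-(t-l)/2}A_a(j_1,\dots,j_l,\cdot),\qquad s_l=\frac s{40}\Big(\frac{\sqrt2}{40}\Big)^l,$$

and the unused selectors $se_{j_{l+1}},\dots,se_{j_t}$ are passed along unchanged. Stage 0 is one lookup table with keys $w_a$.

Before stage $l\ge1$, the main signal consists of $q^{t-l}$ lines along the $l$-th axis. Each has the form $\varrho\chi/\sqrt q$, where $\chi$ is a codeword and $\varrho=s_{l-1}q^{-(t-l)/2}$. A linear map of norm $s_{l-1}/s\le1$ turns $se_{j_l}$ into $q^{t-l}$ copies of $\varrho e_{j_l}$, one for each line. The keys $(\chi/\sqrt q,e_i)/\sqrt2$ number at most $q2^q$, and their pairwise inner products are at most $3/4$. A scaled lookup table therefore maps each line and its selector to $\sqrt2\varrho\chi_{j_l}/40$. This completes stage $l$.

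The resulting module satisfies $f(d_{a,j})=s_tA_a(j)$, with $40^{-t-1}\le s_t\le1$. It has at most $J+2^{q+1}q^t$ neurons. Its rank and its input dimension $m$ are at most

$$C(\log k+q^t+t^2q)\le C(\log k+q^t).$$

**Step 4: one contractive layer.** Scale this module by $1/(2\sqrt\gamma)$. Add ReLU neurons $x^{\rm in}\in\mathbb R^m$ and $x^{\rm out}\in\mathbb R$ with preactivations

$$z^{\rm in}=(1-2\gamma)x^{\rm in}+d+\mathbf 1,\qquad z^{\rm out}=(1-2\gamma)x^{\rm out}+\sqrt\gamma\,y+\tfrac12.$$

Feed the module with $w=\sqrt\gamma\,x^{\rm in}-\mathbf 1/(2\sqrt\gamma)$.

Three inequalities control the recurrent matrix $W$ of the whole network:

$$\big((1-2\gamma)\dot x^{\rm out}+\sqrt\gamma\,\dot y\big)^2\le(1-2\gamma)(\dot x^{\rm out})^2+\dot y^2,\qquad(1-2\gamma)^2+\gamma\le1-2\gamma,\qquad\kappa^2\le1-2\gamma.$$

The first follows from convexity, and the other two from $\gamma\le1/(8k)$. Combined with the module inequality $\|\dot z\|^2+\dot y^2\le\kappa^2\|\dot x\|^2+\gamma\|\dot x^{\rm in}\|^2$, they give $\|W\|^2\le1-2\gamma\le L_x^2$. Moreover,

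$$\|W\|_F^2\le\operatorname{rank}W\le m+1+\operatorname{rank}Q,\qquad\|U\|=1,\qquad\|U\|_F^2=m.$$

For $d=d_{a,j}$, the fixed point has $x^{\rm in}=(d+\mathbf 1)/(2\gamma)$, $y=f(d)/(2\sqrt\gamma)$ and $x^{\rm out}=(f(d)+1)/(4\gamma)$. The output $h=x^{\rm out}-1/(4\gamma)$ therefore equals $s_tA_a(j)/(4\gamma)$.

**Step 5: counting.** Let $t$ be the largest integer with $q^t\le c\,2^{-q}r$, for a small absolute constant $c$. If $C_\eta$ is large enough, then $t\ge1$, there are at most $k$ neurons, and $m$ and $\|W\|_F^2$ are at most $r$. Pad with zero neurons to reach exactly $k$. Assumption 4(a) then holds with $C_U=C_P=1$, and $C_\star\le2/\gamma$.

Lemma 7 applies with $M=J|I|^t\le kr$ and $\epsilon=s_t/(4\gamma)$. Finally,

$$M\epsilon^2\ge\frac{c\,k}{\gamma^2}\Big(\frac{c_0q}{1600}\Big)^t\ge\frac{c\,k\,q^{t(1-\eta)}}{\gamma^2}\ge c_\eta^2\,C_\star^2\,kr^{1-\eta},$$

which proves the claim after adjusting $c_\eta$. ∎
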